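# Sharp Bounds for Label Inference from Aggregated Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random label aggregation publishes the features of $k$ examples together with the proportion of positive labels among them. Busa-Fekete et al. (2024) bounded the advantage this gives to a label inference attacker by $\widetilde O(\mu^{1/4}(p(1-p))^{1/4}/\sqrt k+\mu^{1/4}/k)$, where $p$ is the mean of the label and $\mu$ is its average conditional variance. They asked whether a gap condition gives exponential decay. We determine the worst-case advantage exactly, for every $k$ and $\mu$. It is at most $\sqrt{\mu/k}$. We then give a formula for the advantage against each individual, under every distribution and at every bag size, up to a factor that depends only on that individual's prior. This settles the question. A gap between $1/2$ and the conditional label probabilities gives exponential decay, at a rate we identify, whereas a gap between $1/2$ and $p$ does not. We also extend the known bound on the multiplicative advantage from product distributions to all distributions, and find the optimal rate for multiclass labels.

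## 1 Introduction

A common way to protect sensitive labels, such as whether an ad led to a purchase, is to report them only in aggregate. The examples are split at random into bags of size $k$, and one label proportion is released per bag. This mechanism is not differentially private. Whatever protection it offers comes from the attacker's uncertainty about the other labels in the bag, and public features can remove much of that uncertainty.

Busa-Fekete, Dick, Gentile, Muñoz Medina, Smith and Swanberg [1], building on Wu et al. [2], proposed to audit such mechanisms through their *advantage*. This is the gain in accuracy of an optimal attacker who knows the data distribution and the features, and is then shown the release. Write $\eta(x)=\mathbb P(y=1\mid x)$, $p=\mathbb E[\eta(x)]$ and $\mu=\mathbb E[\eta(x)(1-\eta(x))]$. The main bound of [1] (Theorem 3.3; we use the numbering of the arXiv version) is that the expected advantage of aggregation is

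$$\widetilde O\left(\frac{\mu^{1/4}(p(1-p))^{1/4}}{\sqrt k}+\frac{\mu^{1/4}}{k}\right).\tag{1}$$

When labels are independent of features and $|p-1/2|\ge\beta$, they obtain $e^{-\Omega(\beta^2k)}$. They leave open whether this gap-dependent analysis extends to general distributions.

The distinction matters to an auditor who has to choose $k$, because larger bags make learning harder. As we show, the advantage can decay like $k^{-1/2}$, like $k^{-1}$, or exponentially, and the pair $(p,\mu)$ does not determine which.

**Our contribution.** (i) We replace (1) by the exact worst-case value for given $k$ and $\mu$ (Theorem 3.1). (ii) We prove upper and lower bounds on the individual advantage that hold for every distribution and every $k$, and that agree in both the exponent and the polynomial prefactor (Theorem 3.2). (iii) We answer the open question. The answer is positive for a gap on $\eta(x)$ (Theorem 3.3). It is negative for a gap on $p$, where we compute the sharp constant in front of $k^{-1/2}$ (Theorem 3.5). (iv) We bound the multiplicative advantage under arbitrary distributions, with the exact exponent (Theorem 3.6). (v) For $L$ classes we show that the worst-case advantage has order $\min\{\mu,\sqrt{L\mu/k}\}$ (Theorem 3.7).

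**Prior Work.** The problem is close to noiseless privacy and to amplification by shuffling, and our proofs borrow tools from these areas and from classical probability. Section 3.4 gives the comparison and the credits, once the results have been stated.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. Except in Section 3.3 and Appendix C, $\mathcal Y=\{0,1\}$. In addition to $\eta$, $p$ and $\mu$, we use the Bayes risk $R=\mathbb E[\min\{\eta(x),1-\eta(x)\}]$, which satisfies $\mu\le R\le2\mu$. For a feature vector $x$, set

$$\mu_x=\eta(x)(1-\eta(x)),\qquad \beta_x=|\eta(x)-1/2|,\qquad \theta_x=\log\frac{1-\eta(x)}{\eta(x)}.$$

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line.

Different bags are independent, so it suffices to study one. It consists of $k\ge1$ i.i.d. pairs $(x_i,y_i)\sim\mathcal D$. The attacker sees $\mathbf x=(x_1,\dots,x_k)$ and $\Sigma=\sum_iy_i$. By symmetry, we take the target to be $y_1$. The measures of [1] then read as follows.

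**Definition 2.1.** The *individual expected advantage* and the *expected advantage* of aggregation are

$$\operatorname{IEAdv}_k(\mathcal D,x)=\mathbb E\Big[\max_a\mathbb P(y_1=a\mid\mathbf x,\Sigma)\,\Big|\,x_1=x\Big]-\max_a\mathbb P(y_1=a\mid x_1=x)$$

and $\operatorname{EAdv}_k(\mathcal D)=\mathbb E_x[\operatorname{IEAdv}_k(\mathcal D,x)]$. The *multiplicative advantage* is the random variable

$$I=\log\frac{\mathbb P(\Sigma=s\mid y_1=1,\mathbf x)}{\mathbb P(\Sigma=s\mid y_1=0,\mathbf x)}\quad\text{evaluated at }s=\Sigma .$$

Thus $I$ is the change in the log-odds of $y_1$ caused by the release. If $\eta(x)\in\{0,1\}$, the individual advantage is zero.

## 3 Auditing Label Aggregation

We state the results here and defer all proofs to the appendices.

### 3.1 Tight Bounds on the Additive Advantage

We start with the worst case. For $a\in[0,1]$, let $\xi_1,\dots,\xi_k$ be i.i.d., equal to $+1$ and $-1$ with probability $a/2$ each and to $0$ otherwise. Define

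$$W_k(a)=\frac1{2k}\,\mathbb E|\xi_1+\dots+\xi_k|.$$

**Theorem 3.1.** *For every $\mathcal D$ and every $k\ge1$,*

$$\operatorname{EAdv}_k(\mathcal D)\le W_k(2R)\le W_k(4\mu)\le\min\Big\{2\mu,\sqrt{\mu/k}\Big\}.$$

*The first two inequalities are equalities whenever $\eta$ takes values in $\{0,\frac12,1\}$. Hence the maximum advantage among distributions with a given $\mu\in[0,\frac14]$ is exactly $W_k(4\mu)$. This value is at least $2\mu/\sqrt{1+12k\mu}$.*

Compared with (1), the logarithms and the second term disappear, and the first term shrinks by the factor $(\mu/(p(1-p)))^{1/4}\le1$.

In the extremal distributions, every uncertain label is a fair coin. Other distributions can leak far less, and to describe them we need exponential tilting. For $u\in[0,1]$ and $\theta\in\mathbb R$, let

$$u_\theta=\frac{ue^\theta}{1-u+ue^\theta},\qquad d_\theta(u)=\theta u_\theta-\log(1-u+ue^\theta).$$

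So $u_\theta$ is obtained by adding $\theta$ to the log-odds of $u$, and $d_\theta(u)$ is the Kullback–Leibler divergence of $\mathrm{Ber}(u_\theta)$ from $\mathrm{Ber}(u)$. With $u=\eta(x')$ for a fresh example $x'$, define

$$\rho(\theta)=\mathbb E\big[e^{-d_\theta(u)}\big],\qquad v(\theta)=\frac{\mathbb E\big[e^{-d_\theta(u)}u_\theta(1-u_\theta)\big]}{\rho(\theta)}.$$

Both are expectations over a single example and do not involve $k$. Finally, set

$$\Phi_k(\theta)=\frac{\rho(\theta)^{k-1}}{\sqrt{1+V}\,(1+\tau^2V)},\qquad\text{where }V=(k-1)v(\theta),\quad\tau=\min\{1,|\theta|\}.$$

The following is our main result.

**Theorem 3.2.** *For every $\mathcal D$, every $k\ge1$ and every $x$ with $0<\eta(x)<1$,*

$$\frac{\mu_x^3}{19}\,\Phi_k(\theta_x)\;\le\;\operatorname{IEAdv}_k(\mathcal D,x)\;\le\;115\,\Phi_k(\theta_x).$$

*Consequently, if $\mu>0$,*

$$\lim_{k\to\infty}\operatorname{EAdv}_k(\mathcal D)^{1/k}=\operatorname*{ess\,sup}_{x:\,0<\eta(x)<1}\rho(\theta_x).$$

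The ratio of the two bounds depends on neither $k$ nor the distribution of the other examples. Fix $\mathcal D$ with $\mu>0$ and a target with $\eta(x)\notin\{0,\frac12,1\}$. Then the advantage is $\Theta(k^{-3/2}\rho(\theta_x)^k)$ with $\rho(\theta_x)<1$, whereas Theorem 3.4 of [1] gives $\widetilde O(k^{-1/2})$.

If labels are independent of features, then $\rho(\theta_x)=2\sqrt{p(1-p)}\le e^{-2(p-1/2)^2}$. So Theorem 3.2 contains the exponential rate of [1] as a special case. For general distributions it yields the following gap-dependent bounds.

**Theorem 3.3.** *Let $k\ge1$.*

*(a) For every $\mathcal D$ and $x$,*

$$\operatorname{IEAdv}_k(\mathcal D,x)\le\frac{C\mu_x}{\sqrt{1+k\mu}}\,e^{-\beta_x^2k\mu/2}.$$

*If $\beta_x\le\frac14$, then also $\operatorname{IEAdv}_k(\mathcal D,x)\ge c\,(1+k\mu)^{-1/2}e^{-C\beta_x^2k\mu}$.*

*(b) If $\mathcal D$ has gap $\beta$, meaning that $\beta_x\ge\beta$ almost surely, then*

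$$\operatorname{EAdv}_k(\mathcal D)\le C\min\Big\{\mu,\sqrt{\mu/k}\Big\}\,e^{-\beta^2k\mu/2}.$$

*For all $\beta\in[0,\frac14]$ and $\mu\in[0,\frac14-\beta^2]$, some distribution with these parameters has advantage at least $c\min\{\mu,\sqrt{\mu/k}\}\,e^{-C\beta^2k\mu}$.*

*(c) For $\beta\in(0,\frac14]$, the supremum of $\operatorname{EAdv}_k$ over all distributions with gap $\beta$ is $\Theta\big(\min\{1/\sqrt k,\,1/(\beta k)\}\big)$.*

Part (b) is the extension asked for in [1]. It shows that the effective size of a bag is $k\mu$, since labels that the features already determine hide nothing. By part (c), no exponential bound holds uniformly in $\mu$.

By the lower bound in (a), a gap is also necessary for exponential decay. Without one, the rate is set by the mass of $\eta$ near $1/2$, as with the margin conditions used in classification.

**Corollary 3.4.** *Fix $\mathcal D$ and $\gamma\ge0$, and suppose that $\mathbb P(\beta_x\le t)=\Theta(t^\gamma)$ for $t\in(0,\frac14]$. Then $\operatorname{EAdv}_k(\mathcal D)=\Theta(k^{-(1+\gamma)/2})$, with constants depending on $\mathcal D$.*

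Both synthetic distributions in the experiments of [1], where $\eta$ is uniform or Beta(2,30), have $\gamma=1$. Their advantage is therefore $\Theta(1/k)$.

One could also read the open question as keeping the original hypothesis $|p-1/2|\ge\beta$. In that form, exponential decay fails as soon as any dependence between features and labels is allowed. Note that $\operatorname{Var}(\eta(x))=p(1-p)-\mu$.

**Theorem 3.5.** *Fix $p\in(0,1)$ and $0<\mu<p(1-p)$. Let $\nu=p(1-p)-\mu$ and $\beta=|p-1/2|$. With the supremum taken over distributions having these values of $p$ and $\mu$,*

$$\lim_{k\to\infty}\sqrt k\,\sup_{\mathcal D}\operatorname{EAdv}_k(\mathcal D)=\frac1{\sqrt{8\pi\mu}}\min\Big\{4\mu,\ \frac{\nu}{\nu+\beta^2}\Big\}>0.$$

*A single distribution, independent of $k$, attains this limit.*

### 3.2 Multiplicative Advantage under Arbitrary Distributions

Theorem 3.7 of [1] bounds $|I|$ with high probability when labels are independent of features. We remove this assumption. The tails are governed by the same function $\rho$.

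**Theorem 3.6.** *For every $\mathcal D$, $k\ge1$ and $\varepsilon>0$, and every value of $(x_1,y_1)$,*

$$\mathbb P(I>\varepsilon\mid x_1,y_1)\le e^\varepsilon\rho(\varepsilon)^{k-1},\qquad\mathbb P(I<-\varepsilon\mid x_1,y_1)\le e^\varepsilon\rho(-\varepsilon)^{k-1}.$$

*The exponents are exact: the first probability is at least $e^{-2\varepsilon}\Phi_k(\varepsilon)/19$ when $y_1=1$, and the second is at least $e^{-2\varepsilon}\Phi_k(-\varepsilon)/19$ when $y_1=0$. Moreover, if $\delta\in(0,1)$ and $k\mu\ge30\log(6/\delta)$, then*

$$\mathbb P\left(|I|>\sqrt{\frac{30\log(6/\delta)}{k\mu}}\ \Bigg|\ x_1,y_1\right)\le\delta.$$

For product distributions $\mu=p(1-p)$, and the last statement reduces to the one in [1].

### 3.3 Multiclass Labels

Now let $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$, and let $\Sigma$ be the histogram of the labels in the bag. Write $\eta(x,a)=\mathbb P(y=a\mid x)$ and

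$$\mu=\frac12\sum_a\mathbb E\big[\eta(x,a)(1-\eta(x,a))\big],$$

which agrees with the earlier definition when $L=2$. The framework of [1] allows such labels, but its bounds are for the binary case.

**Theorem 3.7.** *For every $\mathcal D$ and every $k\ge1$,*

$$\operatorname{EAdv}_k(\mathcal D)\le\min\Big\{2\mu,\ 47\sqrt{L\mu/k}\Big\}.$$

*For every $L$ and every $\mu\in[0,\frac14]$, some distribution has $\operatorname{EAdv}_k(\mathcal D)\ge2\mu/\sqrt{1+36k\mu/L}$ for all $k$.*

The two bounds match up to a universal constant. No lower bound on the class probabilities is assumed.

### 3.4 Connection to prior work on label inference, noiseless privacy and shuffling

The closest work is [1], and we know of no later improvement of its bounds. Subsequent work on auditing label privacy [3] concerns empirical lower bounds on privacy parameters. Appendix A.5 of [1] contains a tail bound which implies $\operatorname{EAdv}_k=O(\sqrt{\mu/k}+ke^{-ck\mu})$ for $k=\Omega(1/\mu)$. So the upper bound of order $\sqrt{\mu/k}$ was implicitly available once $k\mu\ge C\log k$. What Theorem 3.1 adds is the exact extremal value, for all $k$ and $\mu$.

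The privacy of exact sums and histograms under distributional assumptions is studied in [4, 5, 6, 7]. These works give $(\varepsilon,\delta)$-type guarantees, with exponentially small $\delta$ for identically distributed records or for priors bounded away from 0 and 1. Our bounds allow an arbitrary distribution of priors and are two-sided for each such distribution.

Several of our tools are borrowed. Extracting fair coins from biased ones and revealing the rest is the Bernoulli part decomposition. It appears in privacy as the blanket and clone arguments [8, 9]; see also [7]. The observation behind Theorem 3.1 is that this extra information leaves the Bayes risk unchanged, so the reduction loses nothing in the worst case.

Tilting is the classical route to sharp large deviations [10], and Shvets [11] has recently applied it to the privacy profile of Skellam noise. Combining it with Darroch's rule [12] to control ratios of consecutive probabilities follows Pitman [13]. Our part is an estimate that is uniform over all Poisson binomial laws, together with a second change of measure that averages it over the features.

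For Theorem 3.7 we use a standard smoothing argument for shifted sums (see [14]), started from an entropy bound at a smaller bag size. The mutual information leaked by a histogram is also studied in [15].

## 4 Discussion and Conclusions

For binary labels, both the additive and the multiplicative advantage of aggregation are controlled by one function $\rho$, which an auditor can evaluate from a model of $\eta$. The worst-case rate $k^{-1/2}$ for the additive advantage is due to individuals whose prior is close to a fair coin. A small additive advantage can therefore coexist with a substantial change in the odds of a rare label, which supports reporting both measures, as [1] does.

Some slack remains. The two sides of Theorem 3.2 differ by a factor of order $\mu_x^{-3}$, which is large for targets with extreme priors. The lower bounds in Theorem 3.3 are for gaps up to $1/4$, and the one in Theorem 3.7 is for $\mu\le1/4$. We have not optimized the numerical constants outside Theorems 3.1 and 3.5. Finally, all results assume independent examples, each released once.

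## A Proofs for Section 3.1

### A.1 Preliminary results

Let $S=y_2+\dots+y_k$, and let $f$ be its mass function on $\mathbb Z$ conditional on $x_2,\dots,x_k$. Define

$$\Delta(\theta)=\begin{cases}\mathbb E\sum_s\big(f(s)-e^{\theta}f(s+1)\big)_+&\text{if }\theta\ge0,\\[2pt]\mathbb E\sum_s\big(f(s+1)-e^{-\theta}f(s)\big)_+&\text{if }\theta\le0.\end{cases}$$

The two expressions agree at $0$, and $\Delta$ is nonincreasing in $|\theta|$ on each half-line. Exchanging the labels 0 and 1 negates $\theta_x$ and $I$, and replaces $\theta$ by $-\theta$ in $\Delta$, $\rho$, $v$ and $\Phi_k$. We use this symmetry to assume $\theta\ge0$.

**Lemma A.1.** *If $0<\eta(x)<1$, then $\operatorname{IEAdv}_k(\mathcal D,x)=\min\{\eta(x),1-\eta(x)\}\,\Delta(\theta_x)$.*

*Proof.* Assume $\eta=\eta(x)\le1/2$. Given $\mathbf x$, the optimal attacker succeeds with probability $\sum_s\max\{\eta f(s),(1-\eta)f(s+1)\}$. Subtracting $1-\eta=\sum_s(1-\eta)f(s+1)$ leaves $\eta\sum_s(f(s)-e^{\theta_x}f(s+1))_+$. Now average over $x_2,\dots,x_k$. ∎

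Let $g$ be a Poisson binomial mass function, that is, the law of a sum of independent Bernoulli variables. Let $\lambda$ be its mean and $\sigma^2$ its variance. We use three known facts, all of which can be found in [13].

- **(F1)** $g$ is unimodal: it is nondecreasing up to any mode $m$ and nonincreasing from $m$ on.
- **(F2)** (Darroch [12]) Every mode satisfies $|m-\lambda|<1$.
- **(F3)** If $\sigma>0$, then $\sup_s|\sigma g(s)-\phi((s-\lambda)/\sigma)|\le C/\sigma$, where $\phi$ is the standard normal density.

The mass function proportional to $e^{ts}g(s)$ is again Poisson binomial, with each parameter $u$ replaced by $u_t$.

**Lemma A.2.** *Let $\sigma>0$, and let $m$ be a mode of $g$.*

*(a) $(1+12\sigma^2)^{-1/2}\le g(m)\le\min\{1,1/\sigma\}$.*

*(b) $g(m+j)-g(m+j+1)\le2(j+1)/\sigma^3$ for all integers $j\ge0$.*

*(c) $g(s+1)\le g(s)\big/\big(1+(s-\lambda)/\sigma^2\big)$ for all integers $s\ge\lambda$.*

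*Proof.* (a) Adding an independent uniform variable on $(-\frac12,\frac12)$ gives a density bounded by $g(m)$, with variance $\sigma^2+1/12$. A density bounded by $h$ has variance at least $1/(12h^2)$. This proves the lower bound.

For $|t|\le\pi$, the characteristic function $\varphi$ of $g$ satisfies

$$|\varphi(t)|=\prod_u\big(1-2u(1-u)(1-\cos t)\big)^{1/2}\le e^{-\sigma^2(1-\cos t)}\le e^{-2\sigma^2t^2/\pi^2},$$

where the product runs over the parameters of $g$. Fourier inversion gives $g(m)\le\sqrt{\pi/8}/\sigma\le1/\sigma$.

(b) Let $D(s)=g(s)-g(s+1)$. By Fourier inversion and $|1-e^{it}|\le|t|$,

$$|D(s)-D(s-1)|\le\frac1{2\pi}\int_{\mathbb R}t^2e^{-2\sigma^2t^2/\pi^2}\,dt=\frac{\pi^{5/2}}{2^{7/2}\sigma^3}\le\frac2{\sigma^3}.$$

Since $D(m-1)\le0$, the claim follows by summing over $s=m,\dots,m+j$.

(c) Choose $t\ge0$ with $e^t=1+(s-\lambda)/\sigma^2$. For every parameter $u$,

$$u_t-u=\frac{u(1-u)(e^t-1)}{1+u(e^t-1)}\le u(1-u)(e^t-1).$$

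So the $t$-tilt of $g$ has mean at most $\lambda+\sigma^2(e^t-1)=s$. By (F2) its modes are at most $s$. Then (F1) gives $e^{t(s+1)}g(s+1)\le e^{ts}g(s)$. ∎

### A.2 Proof of Theorem 3.1

Generate the labels in two steps. Given $\mathbf x$, draw independent bits $B_i$ with mean $2\min\{\eta(x_i),1-\eta(x_i)\}$. If $B_i=1$, let $y_i$ be a fresh fair coin. If $B_i=0$, let $y_i$ be the more likely label at $x_i$. This produces the correct law of the labels given $\mathbf x$.

Revealing $\mathbf B=(B_1,\dots,B_k)$ can only help the informed attacker. She then knows $N=\sum_iB_i$ and the number $T$ of ones among the $N$ fair coins. Given her information, these ones form a uniformly random $T$-subset of the coins. Her smallest expected number of errors in the bag is therefore

$$\min\{T,N-T\}=\frac N2-\frac{|2T-N|}2.$$

We have $\mathbb EN=2kR$. Also, $2T-N=\sum_iB_i(2y_i-1)$ is a sum of i.i.d. variables distributed as $\xi_i$ with $a=2R$. So the informed error rate is at least $R-W_k(2R)$, while the uninformed error rate is $R$. This proves $\operatorname{EAdv}_k\le W_k(2R)$.

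If $\eta\in\{0,\frac12,1\}$, then $\mathbf B$ is a function of $\mathbf x$, so equality holds. In this case $2R=4\mu=\mathbb P(\eta=\frac12)$, which can be any number in $[0,1]$.

The function $W_k$ is nondecreasing. Indeed, raising $a$ amounts to replacing some zero steps by independent random signs, and by Jensen's inequality this cannot decrease the expected absolute value. Hence $W_k(2R)\le W_k(4\mu)$.

Finally, let $X=\sum_i\xi_i$. Then $\mathbb EX^2=ka$, $\mathbb EX^4\le ka+3(ka)^2$ and $\mathbb E|X|\le\min\{ka,\sqrt{ka}\}$. For $a>0$, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Therefore

$$\frac a{2\sqrt{1+3ka}}\le W_k(a)\le\frac12\min\Big\{a,\sqrt{a/k}\Big\}.\tag{2}$$

Taking $a=4\mu$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

The theorem follows from the next lemma.

**Lemma A.3.** *For all $\mathcal D$, $k\ge1$ and $\theta\in\mathbb R$,*

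$$\tfrac1{19}e^{-2|\theta|}\,\Phi_k(\theta)\le\Delta(\theta)\le115\,e^{|\theta|}\,\Phi_k(\theta).$$

*Proof.* Assume $\theta\ge0$, and let $\psi(z)=(1+z)^{-1/2}(1+\tau^2z)^{-1}$. Then $\Phi_k(\theta)=\rho(\theta)^{k-1}\psi(V)$.

*Step 1: tilting the labels.* Fix $x_2,\dots,x_k$. Let $g$ be the Poisson binomial law with parameters $\eta(x_j)_\theta$, $j\ge2$. Let $\lambda$, $\sigma^2$ and $m$ be its mean, its variance and a mode. Put

$$K=\sum_{j\ge2}d_\theta(\eta(x_j))=\theta\lambda-\log\sum_se^{\theta s}f(s).$$

Then

$$f(s)=e^{-K}e^{-\theta(s-\lambda)}g(s).\tag{3}$$

By (3) and (F1), $\sum_s(f(s)-e^\theta f(s+1))_+=e^{-K}A$, where

$$A=\sum_{s\ge m}e^{-\theta(s-\lambda)}\big(g(s)-g(s+1)\big).$$

All terms of $A$ are nonnegative. We claim that

$$\tfrac1{19}e^{-2\theta}\psi(\sigma^2)\le A\le23\,e^\theta\psi(\sigma^2).\tag{4}$$

If $\sigma=0$, then $A=1=\psi(0)$ and (4) holds. So assume $\sigma>0$.

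*Step 2: the upper bound in (4).* By (F2), $m>\lambda-1$, so

$$A\le e^\theta\sum_{j\ge0}e^{-\theta j}\big(g(m+j)-g(m+j+1)\big).$$

If $\tau\sigma\le1$, the sum is at most $g(m)\le\sqrt2(1+\sigma^2)^{-1/2}\le2\sqrt2\,\psi(\sigma^2)$, by Lemma A.2(a).

If $\tau\sigma>1$, then $\sigma>1$. By Lemma A.2(b) and $1-e^{-\theta}\ge\tau/2$, the sum is at most

$$\frac2{\sigma^3(1-e^{-\theta})^2}\le\frac8{\tau^2\sigma^3}\le16\sqrt2\,\psi(\sigma^2)\le23\,\psi(\sigma^2).$$

*Step 3: the lower bound in (4).* If $\theta=0$, then $A=g(m)$ and Lemma A.2(a) suffices. Otherwise, let $J=\lceil1/\theta\rceil\ge1/\tau$ and $s_0=\lceil\lambda\rceil$. By (F2), $s_0\ge m$. Applying Lemma A.2(c) at $s=s_0,\dots,s_0+J$ gives

$$g(s_0+J+1)\le g(s_0)\prod_{j=0}^J\Big(1+\frac j{\sigma^2}\Big)^{-1}\le\frac{g(m)}{1+J^2/(2\sigma^2)}.$$

For $s\le s_0+J$ we have $\theta(s-\lambda)\le\theta(J+1)\le1+2\theta$. Keeping only these terms of $A$ and telescoping,

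$$A\ge e^{-1-2\theta}\big(g(m)-g(s_0+J+1)\big)\ge\frac{e^{-1-2\theta}g(m)}{1+2\sigma^2/J^2}\ge\frac{e^{-1-2\theta}}{\sqrt{1+12\sigma^2}\,(1+2\tau^2\sigma^2)}.$$

Since $2e\sqrt{12}<19$, this proves (4).

*Step 4: tilting the features.* Let $Q$ be the law under which $x_2,\dots,x_k$ are i.i.d. with density $e^{-d_\theta(\eta(\cdot))}/\rho(\theta)$ relative to the feature distribution. Then

$$\Delta(\theta)=\mathbb E[e^{-K}A]=\rho(\theta)^{k-1}\,\mathbb E_Q[A].$$

Under $Q$, the variance $\sigma^2$ is a sum of $k-1$ i.i.d. variables in $[0,\frac14]$, and $\mathbb E_Q[\sigma^2]=V$. The function $\psi$ is log-convex, hence convex, so $\mathbb E_Q[\psi(\sigma^2)]\ge\psi(V)$.

In the other direction, the multiplicative Chernoff bound applied to $4\sigma^2$ gives $Q(\sigma^2\le V/2)\le e^{-V/2}$. Since $\psi$ is decreasing and at most 1,

$$\mathbb E_Q[\psi(\sigma^2)]\le\psi(V/2)+e^{-V/2}\le2^{3/2}\psi(V)+2(1+V)^{-3/2}\le5\psi(V).$$

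Together with (4), these two estimates prove the lemma. ∎

*Proof of Theorem 3.2.* Let $r=\min\{\eta(x),1-\eta(x)\}$, so that $e^{|\theta_x|}=(1-r)/r$. Then $re^{|\theta_x|}\le1$ and $re^{-2|\theta_x|}\ge r^3\ge\mu_x^3$. The two bounds follow from Lemmas A.1 and A.3.

Let $\rho^*$ be the essential supremum in the statement. The upper bound gives $\operatorname{EAdv}_k\le115(\rho^*)^{k-1}$. For $0<\rho'<\rho^*$, the lower bound and $V\le k$ give

$$\operatorname{EAdv}_k\ge\frac{(\rho')^{k-1}}{19(1+k)^{3/2}}\,\mathbb E\big[\mu_x^3\,\mathbf 1\{0<\eta(x)<1,\ \rho(\theta_x)>\rho'\}\big].$$

The expectation is positive and independent of $k$. Take $k$-th roots, let $k\to\infty$, and then let $\rho'\uparrow\rho^*$. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

**Lemma A.4.** *For $|\theta|\le2$, we have $e^{-4\theta^2\mu}\le\rho(\theta)\le e^{-\theta^2\mu/30}$ and*

$$\frac{c\,e^{-25\theta^2k\mu}}{\sqrt{1+k\mu}}\le\Delta(\theta)\le\frac{C\,e^{-\theta^2k\mu/30}}{\sqrt{1+k\mu}}.$$

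*Proof.* Fix $u$ and let $w_t=u_t(1-u_t)$. Then $\partial_tu_t=w_t$ and $\partial_tw_t=(1-2u_t)w_t$. Hence $e^{-2}w_0\le w_t\le e^2w_0$ for $|t|\le2$. Also $d_\theta(u)=\int_0^\theta tw_t\,dt$, so

$$\frac{\theta^2w_0}{2e^2}\le d_\theta(u)\le\frac{e^2\theta^2w_0}2\qquad\text{and}\qquad d_\theta(u)\le\frac{\theta^2}8\le\frac12.$$

For $u=\eta(x')$ we have $\mathbb E[w_0]=\mu$. Jensen's inequality gives the lower bound on $\rho$. The inequality $e^{-z}\le1-z/2$ on $[0,1]$, together with $4e^2<30$, gives the upper bound.

The density $e^{-d_\theta}/\rho(\theta)$ lies in $[e^{-1/2},e^{1/2}]$, so $e^{-3}\mu\le v(\theta)\le e^3\mu$. Since $\mu\le1/4$, it follows that $1+V$ is within a universal factor of $1+k\mu$. Moreover,

$$1\le1+\tau^2V\le e^{21\theta^2k\mu},\qquad e^{-4\theta^2k\mu}\le\rho(\theta)^{k-1}\le e^{1/30}e^{-\theta^2k\mu/30}.$$

Substitute these estimates into Lemma A.3. ∎

*Proof of Theorem 3.3.* (a) The case $\eta(x)\in\{0,1\}$ is trivial, so by symmetry assume $0<\eta(x)\le1/2$. Then $\theta_x=2\operatorname{artanh}(2\beta_x)\ge4\beta_x$ and $\eta(x)\le2\mu_x$. By Lemma A.1 and the monotonicity of $\Delta$,

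$$\operatorname{IEAdv}_k(\mathcal D,x)\le2\mu_x\,\Delta(4\beta_x).$$

As $4\beta_x\le2$, Lemma A.4 gives the upper bound. If $\beta_x\le1/4$, then $\eta(x)\ge1/4$ and, by convexity, $\theta_x\le(4\log3)\beta_x\le2$. Lemmas A.1 and A.4 then give the lower bound.

(b) The quantity $\mu/\sqrt{1+k\mu}$ is within a factor $\sqrt2$ of $\min\{\mu,\sqrt{\mu/k}\}$. The upper bound follows by averaging (a) over $x$. For the lower bound, let $\eta=\frac12-\beta$ with probability $\mu/(\frac14-\beta^2)\ge4\mu$, let $\eta=0$ otherwise, and apply (a).

(c) By (b), the advantage is at most $C\sqrt{\mu/k}\,e^{-\beta^2k\mu/2}$. This is at most $C/\sqrt k$. It is also at most $C/(\beta k)$, because $\sqrt z\,e^{-z/2}\le1$ for $z=\beta^2k\mu$.

For the lower bound, use (b) with $\mu=\min\{3/16,1/(\beta^2k)\}$. This choice satisfies $\mu\le\frac14-\beta^2$, $k\mu\ge3/16$ and $\beta^2k\mu\le1$. So the advantage is at least $c\sqrt{\mu/k}$, as required. ∎

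*Proof of Corollary 3.4.* The hypothesis implies that $\mu>0$, and that $\mathbb P(\beta_x\le t)\le Bt^\gamma$ for some $B$ and all $t>0$. For $z=k\mu/2$,

$$\mathbb E\big[e^{-z\beta_x^2}\big]=\int_0^\infty e^{-s}\,\mathbb P(z\beta_x^2\le s)\,ds\le B\,\Gamma(1+\gamma/2)\,z^{-\gamma/2}.$$

Averaging the upper bound of Theorem 3.3(a) gives $O(k^{-(1+\gamma)/2})$. Averaging its lower bound over the set $\{\beta_x\le1/(4\sqrt k)\}$ gives the same order. ∎

### A.5 Proof of Theorem 3.5

By (F1), $\Delta(0)=\mathbb E[\max_sf(s)]$. The variance of $f$ is $\sum_{j\ge2}\mu_{x_j}$. By Hoeffding's inequality, it is within $k^{2/3}$ of $(k-1)\mu$ except with probability at most $2e^{-k^{1/3}}$. So (F3) gives

$$\Delta(0)=\frac{1+o(1)}{\sqrt{2\pi k\mu}},\tag{5}$$

uniformly over distributions with the given $\mu$. Let $a^*=\min\{4\mu,\nu/(\nu+\beta^2)\}$.

*Upper bound.* Fix $t>0$. Use Theorem 3.3(a) where $\beta_x>t$. Elsewhere, use Lemma A.1 with $\Delta(\theta_x)\le\Delta(0)$. Since $R\le2\mu$, this gives

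$$\operatorname{EAdv}_k(\mathcal D)\le Ce^{-t^2k\mu/2}+\frac{\Delta(0)}2\min\big\{4\mu,\ \mathbb P(\beta_x\le t)\big\}.$$

If $\beta=0$, then $a^*=4\mu$ and (5) finishes the argument. If $\beta>0$, take $t<\beta$. Cantelli's inequality for $\eta(x)$, which has mean $p$ and variance $\nu$, gives

$$\mathbb P(\beta_x\le t)\le\frac{\nu}{\nu+(\beta-t)^2}.$$

Multiply by $\sqrt k$, apply (5), and let $k\to\infty$ and then $t\to0$. The upper limit is at most $a^*/\sqrt{8\pi\mu}$.

*Lower bound.* By Lemma A.1, $\operatorname{EAdv}_k\ge\frac12\mathbb P(\eta=\frac12)\Delta(0)$. It therefore suffices to find a distribution with the given $p$ and $\mu$ for which $\mathbb P(\eta=\frac12)\ge a^*$. By symmetry, assume $p\le1/2$.

If $2\mu\le p$, let $\eta$ equal $\frac12$, $1$ and $0$ with probabilities $4\mu$, $p-2\mu$ and $1-p-2\mu$.

If $2\mu>p$, then $0<\nu<p\beta$. Let $\eta=\frac12$ with probability $\nu/(\nu+\beta^2)$, and let $\eta=p-\nu/\beta\in(0,p)$ otherwise.

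In both cases $\eta$ has mean $p$ and variance $\nu$, as required. ∎

## B Proofs for Section 3.2

### B.1 Proof of Theorem 3.6

By symmetry, it suffices to treat the upper tail. We have $I=\log(f(\Sigma-1)/f(\Sigma))$ and $\Sigma=y_1+S$. Condition on $\mathbf x$ and $y_1$, and use the notation of Lemma A.3 with $\theta=\varepsilon$.

By (3), $I>\varepsilon$ holds exactly when $g(\Sigma-1)>g(\Sigma)$. By (F1) and (F2), this forces $S\ge\Sigma-1\ge m>\lambda-1$. Using (3) again,

$$\mathbb P(I>\varepsilon\mid\mathbf x,y_1)\le\sum_{s>\lambda-1}f(s)\le e^\varepsilon e^{-K}.$$

Averaging over $x_2,\dots,x_k$ gives $e^\varepsilon\rho(\varepsilon)^{k-1}$.

If $y_1=1$, then $\Sigma-1=S$, and so

$$\mathbb P(I>\varepsilon\mid x_1,y_1=1)=\mathbb E\sum_sf(s)\,\mathbf 1\{f(s)>e^\varepsilon f(s+1)\}\ge\Delta(\varepsilon).$$

Lemma A.3 gives the stated lower bound.

Finally, for $\varepsilon\le1$, the two tail bounds and Lemma A.4 give

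$$\mathbb P(|I|>\varepsilon\mid x_1,y_1)\le2e\cdot e^{-\varepsilon^2(k-1)\mu/30}\le6e^{-\varepsilon^2k\mu/30}.$$

Take $\varepsilon=\sqrt{30\log(6/\delta)/(k\mu)}$, which is at most 1 by assumption. ∎

## C Proofs for Section 3.3

### C.1 Preliminary results

Assume $\mu>0$, since otherwise the advantage is zero. Let $e_a$ be the $a$-th unit vector in $\mathbb Z^L$, and let $Z_n$ be the label histogram of $n$ i.i.d. examples. Conditional on their features, let $P_a$ be the law of $Z_n+e_a$. For $a\ne b$, define

$$T_n(a,b)=\mathbb E\big[d_{\rm TV}(P_a,P_b)\big],\qquad w_{ab}=\mathbb E[\eta(x,a)\eta(x,b)],\qquad G=\sum_{a\ne b}w_{ab}=2\mu.$$

**Lemma C.1.** *For every $n\ge0$,*

$$\sum_{a\ne b}w_{ab}T_n(a,b)^2\le\frac L{n+1}\log\Big(2\pi e\Big(\frac{(n+1)G}L+\frac1{12}\Big)\Big).$$

*Proof.* Consider a bag of size $n+1$ with histogram $\Sigma$. Given $\mathbf x$, the law of $\Sigma$ is $\bar P=\sum_a\eta(x_1,a)P_a$, where the $P_a$ are built from the other $n$ examples. The triangle inequality and Pinsker's inequality give

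$$d_{\rm TV}(P_a,P_b)^2\le\mathrm{KL}(P_a\|\bar P)+\mathrm{KL}(P_b\|\bar P).$$

Multiply by $\eta(x_1,a)\eta(x_1,b)$, sum over $a$ and $b$, and take expectations. Since $x_1$ is independent of the other features, Jensen's inequality yields

$$\sum_{a\ne b}w_{ab}T_n(a,b)^2\le2\,\mathrm{MI}(y_1;\Sigma\mid\mathbf x),$$

where MI denotes mutual information. The labels are independent given $\mathbf x$ and the examples are exchangeable, so

$$(n+1)\,\mathrm{MI}(y_1;\Sigma\mid\mathbf x)\le\mathrm{MI}(y_1,\dots,y_{n+1};\Sigma\mid\mathbf x)=H(\Sigma\mid\mathbf x).$$

An integer variable with variance $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$, as one sees by adding uniform noise and comparing with a Gaussian. The conditional variances of the $L$ coordinates of $\Sigma$ have expected sum $(n+1)G$. Subadditivity of entropy and concavity of the logarithm now give

$$H(\Sigma\mid\mathbf x)\le\frac L2\log\Big(2\pi e\Big(\frac{(n+1)G}L+\frac1{12}\Big)\Big),$$

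which proves the lemma. ∎

Applying this lemma with $n=k-1$ would lose a logarithm. We instead use it to locate the bag size at which each pair of labels becomes hard to distinguish. Let

$$M_{ab}=\min\{n\ge1:T_n(a,b)\le1/2\},$$

with $M_{ab}=\infty$ if there is no such $n$.

**Lemma C.2.** *For every $k\ge1$, $T_{k-1}(a,b)\le\sqrt{2M_{ab}/k}$.*

*Proof.* Assume $M=M_{ab}<\infty$, and put $h=e_a-e_b$. From the $k-1$ examples, form $r=\lfloor(k-1)/M\rfloor$ disjoint groups of size $M$. Note that $r+1\ge k/M$.

Fix the features. For a group whose histogram has law $P$, let $o(z)=\min\{P(z),P(z+h)\}$. The total mass $q$ of $o$ is one minus the total variation distance between $P$ and its shift by $h$. Also $P(z)\ge\frac12(o(z)+o(z-h))$.

The histogram of the group can therefore be sampled as follows. With probability $q$, call the group active and output $Y+\zeta h$, where $Y\sim o/q$ and $\zeta$ is an independent fair bit. Otherwise, sample from the normalized remainder of $P$.

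Let $N$ be the number of active groups. Conditional on everything except the bits $\zeta$, the histogram $Z_{k-1}$ is a constant plus $\mathrm{Bin}(N,\frac12)\,h$. Its distance from its shift by $h$ is $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.

After averaging over the features, $N$ is binomial with $r$ trials and success probability $\bar q=1-T_M(a,b)\ge1/2$. By convexity of total variation and Jensen's inequality,

$$T_{k-1}(a,b)\le\sqrt{\mathbb E\frac1{N+1}}\le\frac1{\sqrt{(r+1)\bar q}}\le\sqrt{\frac{2M}k}.\qquad∎$$

### C.2 Proof of Theorem 3.7

*Upper bound.* The largest posterior probability of $y_1$ exceeds the largest prior probability by at most the total variation distance between posterior and prior. Given $\mathbf x$, the expectation of that distance is

$$\sum_a\eta(x_1,a)\,d_{\rm TV}(P_a,\bar P)\le\sum_{a\ne b}\eta(x_1,a)\eta(x_1,b)\,d_{\rm TV}(P_a,P_b),$$

with $P_a$ and $\bar P$ as above for $n=k-1$. Hence

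$$\operatorname{EAdv}_k(\mathcal D)\le\sum_{a\ne b}w_{ab}T_{k-1}(a,b).\tag{6}$$

The right side is at most $G=2\mu$.

For $t>0$, let $F(t)$ be the total weight $\sum w_{ab}$ of the pairs with $M_{ab}>tL/G$. Always $F(t)\le G$. For $t\ge1$, put $n=\lfloor tL/G\rfloor\ge1$, so that $tL/G<n+1\le2tL/G$. Every pair counted by $F(t)$ has $T_n(a,b)>1/2$. Lemma C.1 therefore gives

$$F(t)\le\frac{4G}t\log\Big(2\pi e\Big(2t+\frac1{12}\Big)\Big)\le\frac{4G}t\log(36t).$$

In particular, $M_{ab}$ is finite whenever $w_{ab}>0$. Summing over these pairs,

$$\sum w_{ab}\sqrt{M_{ab}}=\sqrt{\frac LG}\int_0^\infty\frac{F(t)}{2\sqrt t}\,dt\le\sqrt{LG}\Big(1+2\int_1^\infty\frac{\log(36t)}{t^{3/2}}\,dt\Big)=(9+4\log36)\sqrt{LG}.$$

By (6), Lemma C.2 and $G=2\mu$,

$$\operatorname{EAdv}_k(\mathcal D)\le2(9+4\log36)\sqrt{L\mu/k}\le47\sqrt{L\mu/k}.$$

*Lower bound.* Let $\ell=\lfloor L/2\rfloor\ge L/3$ and $\mathcal X=\{0,1,\dots,\ell\}$. Give each $j\ge1$ probability $4\mu/\ell$, and let its label be uniform on $\{2j-1,2j\}$. Give the remaining probability to $x=0$, whose label is always 1. This distribution has the required value of $\mu$.

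After subtracting the known labels, the attacker faces $\ell$ separate groups of fair coins and sees the sum of each. The computation in Appendix A.2 applies to each group, and so, by (2),

$$\operatorname{EAdv}_k(\mathcal D)=\ell\,W_k(4\mu/\ell)\ge\frac{2\mu}{\sqrt{1+12k\mu/\ell}}\ge\frac{2\mu}{\sqrt{1+36k\mu/L}}.\qquad∎$$
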